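# One, two, three origins: worst-case rates of the generalized PRSM with LQP regularization for capacitated traffic equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Liu proved an ergodic $O(1/k)$ rate for a generalized Peaceman-Rachford splitting method (PRSM) with logarithmic-quadratic proximal (LQP) regularization, and applied the method to traffic equilibria with link capacities. We determine how fast the iterates themselves converge on this application. We assume acyclic networks, strongly monotone Lipschitz data, fixed scalar parameters and exactly solved subproblems. Up to factors polynomial in the number of links, the total capacity and the initial distance, a residual $\epsilon$ is reached in $\log(1/\epsilon)$ iterations for one origin and integer capacities, in $1/\epsilon$ iterations for two origins, and in $1/\epsilon^2$ iterations in general. Our main result is that the last two exponents are sharp. The examples have two and three origin/destination pairs respectively, $O(\log(1/\epsilon))$ links, capacities 2 and 3, and separable costs of slope one. Without regularization of the path flows, the $1/\epsilon$ bound holds for any number of origins.

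**MSC:** 90C33; 90C25; 90B20

**Keywords:** Peaceman-Rachford splitting method; LQP regularization; traffic equilibrium; lower bounds

## 1 Introduction

Consider an acyclic network with $m$ links and a set of origin/destination (O/D) pairs. All directed paths joining an O/D pair may be used. Every pair has a path and every link lies on a path. Let $A$ and $D$ be the link-path and pair-path incidence matrices. A path flow $x$ has link flow $f=Ax$ and demand $d=Dx$. Given link costs $t$ and disutilities $\eta$, put

$$z=Kx=(Ax,Dx),\qquad G(z)=(t(f),-\eta(d)),\qquad F(x)=K^\top G(Kx).$$

We assume that $G$ is $\ell$-strongly monotone and $L$-Lipschitz on the nonnegative orthant. It need not be a gradient. For capacities $b>0$, the equilibrium problem asks for flows, slacks and tolls $w=(x,y,\pi)$ with

$$0\le x\perp F(x)+A^\top\pi\ge0,\qquad 0\le y\perp\pi\ge0,\qquad Ax+y=b. \tag{1}$$

The solution set $\mathcal W^*$ is nonempty, and all solutions have the same $z^*$ and $y^*$.

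Sun and Liu [1] combine the generalized PRSM with the LQP regularization of [2]; see [3] for a closely related method. For (1), with toll $\pi=-\lambda$, their iteration is

$$\begin{aligned}
&p^k=Ax^k+y^{k-1}-b,\qquad \hat\pi^k=\pi^{k-1}+\beta p^k,\\
&F(x^k)+A^\top\hat\pi^k+R\,h(x^{k-1},x^k)=0,\\
&\pi^k=\pi^{k-1}+\theta\beta p^k+\beta(y^k-y^{k-1}),\\
&\pi^k+S\,h(y^{k-1},y^k)=0.
\end{aligned}\tag{2}$$

Here $h(a,a')=a'-a+\mu(a-a^2/a')$ acts componentwise, $\mu\in(0,1)$, $\theta=r+\alpha\in(0,2)$, and $\beta,R,S>0$ are scalars. For $x^0,y^0>0$, each subproblem has a unique positive solution [1, Lemma 2.2]. We also allow $R=0$ or $S=0$, meaning that the corresponding subproblem is the unregularized complementarity problem.

Scheme (2) is Algorithm 1 of [1] with zero subproblem errors, in the form analyzed in [1, (13)]. The displayed scheme there has $y^{k+1}$ in place of $y^k$ in the relaxation term and inverts the LQP scaling matrices. We keep the block order of Algorithm 1, which the experiments in [1] reverse.

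Apart from a normalization of its first term, the stopping test in [1] is $\operatorname{res}(w^k)\le\epsilon$, where

$$\operatorname{res}(w)=\max\{\|\min(x,F(x)+A^\top\pi)\|_\infty,\ \|\min(y,\pi)\|_\infty,\ \|Ax+y-b\|_\infty\}.$$

The iteration counts reported there grow roughly like $\log(1/\epsilon)$, whereas the rate proved there is $O(1/k)$ and concerns an average. We ask what can be guaranteed for this test. Up to factors polynomial in $m$, $\|b\|_1$ and the initial distance to a solution, the answer is as follows.

| Setting | Iterations that suffice | Lower bound |
|---|---|---|
| $R,S>0$, one origin, integer $b$ | $\log(1/\epsilon)$ | |
| $R,S>0$, two origins | $\epsilon^{-1}$ | $\epsilon^{-1}/\sqrt{\log(1/\epsilon)}$ |
| $R,S>0$, three or more origins | $\epsilon^{-2}$ | $\epsilon^{-2}/\log(1/\epsilon)$ |
| $R=0$, any number of origins | $\epsilon^{-1}$ | |

The lower bounds hold for every fixed choice of parameters, from the starting point used in [1], on networks of size $O(\log(1/\epsilon))$. Thus the LQP term on the path flows, which simplifies the subproblems, can square the number of iterations.

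Let us compare this with earlier work. The residual rate $k^{-1/2}$ is standard for splitting methods [4, 5]. It is known to be sharp for general operators, through slow rotations or nearly parallel subspaces [5–7], and averaging does not in general give an $O(1/k)$ KKT residual [8]. Those constructions are free to choose the operator, while here $G$ is well conditioned and the matrices must come from a network. Davis and Yin [9] obtain an $o(1/k)$ residual for Douglas-Rachford splitting in convex minimization with a smooth term and a restricted step size. Our $O(1/k)$ bound allows asymmetric costs and every $\beta$ and $\theta$. Linear rates with instance-dependent constants are known for path-flow projection methods [10] and for proximal ADMM under an error bound [11]. Hinder [12] obtains polynomial constants for restarted PDHG on totally unimodular linear programs, the closest precedent for our one-origin result.

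Our networks draw on the encodings of linear systems by two-commodity flows [13] and by three-way tables with one side of length three [14]. Those encodings make two commodities as expressive as any larger number. For iteration (2), however, two and three origins have different exponents.

Section 2 collects the basic estimates and two facts about networks. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Preliminaries

The letters $c,C$ denote positive constants that depend only on $\mu,\theta,\beta,R,S,\ell,L$ and may change from line to line. Unmarked norms are Euclidean. Put

$$u=(x,y),\quad \Lambda=\operatorname{diag}(RI,SI),\quad s^k=u^k-u^{k-1},\quad \gamma^k=(F(x^k)+A^\top\hat\pi^k,\ \pi^k).$$

Since $h(a,a')=(1+\mu)(a'-a)-\mu(a'-a)^2/a'$, the subproblems say that

$$\gamma^k=v^k-(1+\mu)\Lambda s^k,\qquad u^k,v^k\ge0,\qquad u_i^kv_i^k=\mu\Lambda_{ii}(s_i^k)^2. \tag{3}$$

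This form also covers $R=0$ and $S=0$. For every $u'$ it gives

$$\langle\gamma^k,u'-u^k\rangle=\langle v^k,u'\rangle+\tfrac{1-\mu}2\|s^k\|_\Lambda^2+\tfrac{1+\mu}2\big(\|u^k-u'\|_\Lambda^2-\|u^{k-1}-u'\|_\Lambda^2\big), \tag{4}$$

and the same identity holds in each block. The metric of [1] is

$$\|w\|_H^2=(1+\mu)\|u\|_\Lambda^2+H_0(y,\pi),\qquad H_0(y,\pi)=\tfrac1{\theta\beta}\|\pi-\beta y\|^2+2\langle\pi,y\rangle .$$

The form $H_0$ is positive definite because $|\theta-1|<1$. Write $V_k=\|w^k-w^{k-1}\|_H^2$.

**Lemma 2.1** *For $k\ge1$ and $w^*\in\mathcal W^*$,*

$$\begin{aligned}\|w^{k-1}-w^*\|_H^2-\|w^k-w^*\|_H^2\ge{}& c\big(\|z^k-z^*\|^2+\|p^k\|^2+\|s^k\|_\Lambda^2\big)\\&+2\langle v^k,u^*\rangle+2\langle\pi^*,y^k\rangle,\end{aligned} \tag{5}$$

$$V_k-V_{k+1}\ge c\big(\|z^{k+1}-z^k\|^2+\|p^{k+1}-p^k\|^2+\|s^{k+1}-s^k\|_\Lambda^2\big), \tag{6}$$

$$\operatorname{res}(w^k)\le C\sqrt{mV_k}. \tag{7}$$

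*If $R>0$, adding a constant vector $e$ to $F$ changes $w^k$ by at most $Ck\|e\|$ in the $H$-norm.*

*Proof* Take two steps of the scheme. Let $\delta$ denote differences between them, and let $+$ mark new iterates. We have $A\delta x^+=\delta p-\delta y$ and $\delta\pi^+-\beta\delta y^+=\delta\pi-\beta\delta y+\theta\beta\delta p$. Hence

$$2\langle\delta\hat\pi,A\delta x^+\rangle+2\langle\delta\pi^+,\delta y^+\rangle=H_0(\delta y^+,\delta\pi^+)-H_0(\delta y,\delta\pi)+(2-\theta)\beta\|\delta p\|^2 .$$

Evaluating $\langle\delta\gamma,\delta u^+\rangle$ from the definition of $\gamma$ and from (3) now yields

$$\begin{aligned}\|\delta w\|_H^2-\|\delta w^+\|_H^2={}&2\langle\delta F,\delta x^+\rangle+(2-\theta)\beta\|\delta p\|^2+(1-\mu)\|\delta s\|_\Lambda^2\\&+2\big[\mu\|\delta s\|_\Lambda^2-\langle\delta v,\delta u^+\rangle\big].\end{aligned}\tag{8}$$

The bracket is nonnegative. In an unregularized block this follows from complementarity. In a regularized block it follows from

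$$(s^2/a-s'^2/a')(a-a')=s^2+s'^2-s^2a'/a-s'^2a/a'\le(s-s')^2\qquad(a,a'>0).$$

Two consecutive steps give (6). If the two cost maps differ by $e$, then (8) gives $\|\delta w^+\|_H^2\le\|\delta w\|_H^2+C\|e\|\|\delta w^+\|_H$. Thus $\|\delta w^+\|_H\le\|\delta w\|_H+C\|e\|$, which proves the last assertion.

Identity (8) uses only the linear relations in (2) and (3). It therefore applies when the second step stays at $w^*$, with $v^*=(F(x^*)+A^\top\pi^*,\pi^*)$. The bracket is then $\langle v^k,u^*\rangle+\langle v^*,u^k\rangle$, and (5) follows.

Finally, $\min(u_i^k,v_i^k)\le(u_i^kv_i^k)^{1/2}$, so (3) gives $\|\min(u^k,\gamma^k)\|_\infty\le C\sqrt{V_k}$. The vectors $y^k-y^{k-1}$, $p^k$ and $\pi^k-\hat\pi^k$ have norm at most $C\sqrt{V_k}$. A path has at most $m$ links, and (7) follows. □

The next two lemmas use classical network tools: conformal decomposition, cut directions, and the fact that the total flow and one of two commodities determine the other; see [15].

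**Lemma 2.2** *Suppose there are at most two origins. For any $x,\bar x\ge0$ there is $x'\ge0$ with $Kx'=K\bar x$ and $\|x'-x\|\le16m^{3/2}\|K\bar x-Kx\|$.*

*Proof* Put $\delta=\|K\bar x-Kx\|_1$. First let there be one origin. Visit the rows of $K$ in turn. Whenever a row exceeds its target in $K\bar x$, remove the excess from the paths in that row. This gives $0\le x''\le x$ with $Kx''\le K\bar x$ and $\|x-x''\|_1\le\delta$. The remainder $K\bar x-Kx''$ is a nonnegative flow from the origin, with nonnegative demands of total at most $2\delta$. By acyclicity it decomposes into paths. Adding them to $x''$ gives $x'$ with $\|x'-x\|_1\le3\delta$.

Now let there be two origins. Let $f^1,\bar f^1$ be the link flows of the first origin in $x,\bar x$. Decompose $\bar f^1-f^1$ into weighted undirected paths and cycles that agree with it in sign. The paths have total weight at most $\|\bar d-d\|_1$. Add all of them to $f^1$. Adding any fractions of the cycles as well gives a flow $g$ that has the demands of $\bar f^1$ and lies coordinatewise between $f^1$ and $\bar f^1$.

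Thus $g_a>\bar f_a$ can occur only if $f_a^1>\bar f_a^1$, in which case every cycle through $a$ lowers $g_a$. The excess is at most $|f_a-\bar f_a|$. Remove it by adding at most this weight of cycles through $a$, which is possible since $\bar f_a^1\le\bar f_a$. After treating all links, we have $0\le g\le\bar f$ and $\|g-f^1\|_\infty\le\delta$.

Apply the one-origin case to the targets $g$ and $\bar f-g$, with their demands from $\bar d$. We obtain $\|x'-x\|_1\le3(2m+1)\delta$. Since $K$ has at most $3m$ rows, the lemma follows. □

Put $F^*=K^\top G(z^*)$ and consider the linear program

$$\min\{b^\top\pi:\ \pi\ge0,\ F^*+A^\top\pi\ge0\},\tag{9}$$

with optimal set $\Pi^*$. For $w^*\in\mathcal W^*$ and any $\pi$,

$$b^\top\pi-b^\top\pi^*=\langle F^*+A^\top\pi,x^*\rangle+\langle\pi,y^*\rangle. \tag{10}$$

Hence $\pi^*\in\Pi^*$. Moreover, $(x',y^*,\pi')\in\mathcal W^*$ whenever $x'\ge0$, $Kx'=z^*$ and $\pi'\in\Pi^*$.

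**Lemma 2.3** *Suppose there is one origin and $b$ is integral. Every feasible point $\pi$ of (9) satisfies $\operatorname{dist}_\infty(\pi,\Pi^*)\le4(b^\top\pi-b^\top\pi^*)$.*

*Proof* Call a node potential $\rho$ admissible if it is zero at the origin and at least $\eta_\omega(d^*)$ at the destination of each pair $\omega$. For $a=(i,j)$ put $\pi(\rho)_a=(\rho_j-\rho_i-t_a(f^*))_+$, and let $\Phi(\rho)=b^\top\pi(\rho)$. Admissible potentials give feasible points of (9). Conversely, for feasible $\pi$, the shortest distances $\rho$ from the origin under the lengths $t(f^*)+\pi$ are admissible and satisfy $\pi(\rho)\le\pi$. So $\min\Phi=b^\top\pi^*$.

Fix this $\rho$, and let $\rho'$ minimize $\Phi+\frac12\|\cdot-\rho\|_\infty$ over admissible potentials. Suppose $\Phi$ has an admissible descent direction $e$ at $\rho'$. The derivative $\Phi'(\rho';e)$ is a sum of terms $b_a(e_j-e_i)$ and $b_a(e_j-e_i)_+$, so

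$$\Phi'(\rho';e)=\int_0^\infty\big[\Phi'(\rho';\mathbf 1_{\{e>s\}})+\Phi'(\rho';-\mathbf 1_{\{e<-s\}})\big]\,ds .$$

The directions on the right are admissible and have integer derivatives. One of them has derivative at most $-1$, contradicting the choice of $\rho'$.

Therefore $\pi(\rho')\in\Pi^*$ and $\|\rho'-\rho\|_\infty\le2(\Phi(\rho)-b^\top\pi^*)$. It remains to combine $\|\pi(\rho')-\pi(\rho)\|_\infty\le2\|\rho'-\rho\|_\infty$ with $\|\pi-\pi(\rho)\|_\infty\le b^\top\pi-\Phi(\rho)$. □

## 3 Convergence rates

Fix $w^*\in\mathcal W^*$ and put $\Delta=\|w^0-w^*\|_H$. The first bound is the expected one, and it follows from (5) and (6) by the argument of He and Yuan [4].

**Theorem 3.1** *For $R,S\ge0$ and $k\ge1$, we have $\operatorname{res}(w^k)\le C\sqrt m\,\Delta/\sqrt k$.*

*Proof* Define $E_k\ge0$ by $E_k^2=\|z^k-z^*\|^2+\|y^k-y^*\|^2+V_k$. By (2),

$$y^k-y^*=p^{k+1}-A(x^{k+1}-x^*),\qquad V_k\le C\big(\|s^k\|_\Lambda^2+\|y^k-y^{k-1}\|^2+\|p^k\|^2\big).\tag{11}$$

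Summing (5) therefore gives

$$\sum_{k\ge1}\big(E_k^2+\langle v^k,u^*\rangle\big)\le C\Delta^2. \tag{12}$$

Since $V_k$ is nonincreasing, $V_k\le C\Delta^2/k$. Now use (7). □

With two origins, the path flows cannot move much unless the link flows or demands move too. This doubles the exponent.

**Theorem 3.2** *Let $S\ge0$ and $k\ge1$.*

(1) *If $R>0$ and there are at most two origins, then $\operatorname{res}(w^k)\le Cm^2\Delta/k$.*

(2) *If $R=0$, then $\operatorname{res}(w^k)\le C\sqrt m\,\Delta/k$ for any number of origins.*

*Proof* Let $\kappa=m^{3/2}$ in case (1) and $\kappa=1$ in case (2). We claim that

$$\sqrt R\,\|x^k-x^{k-1}\|\le C\kappa\|z^k-z^{k-1}\|. \tag{13}$$

Only case (1) needs proof. Lemma 2.2 gives $x'\ge0$ with $Kx'=z^k$ and $\|x'-x^{k-1}\|\le16\kappa\|z^k-z^{k-1}\|$. The $x$-block of $\gamma^k$ lies in the range of $K^\top$, so it is orthogonal to $x'-x^k$. The $x$-block of (4) then gives $(1-\mu)\|x^k-x^{k-1}\|^2\le(1+\mu)\|x'-x^{k-1}\|^2$, proving (13).

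Put $\delta_k=(V_k-V_{k+2})^{1/2}\le E_k$. By (6) and the identity

$$y^k-y^{k-1}=p^{k+1}-p^k-A(x^{k+1}-x^k),$$

the vectors $z^{k+1}-z^k$, $p^{k+1}-p^k$, $y^k-y^{k-1}$ and $y^{k+1}-y^k$ have norm at most $C\delta_k$. By (13) and (6), both $\|s^{k+1}\|_\Lambda$ and $\|s^k\|_\Lambda$ are at most $C\kappa\delta_k$. Both are also at most $E_k$. Using (11) and $V_k\le V_{k+1}+\delta_k^2$, we get

$$\|s^k\|_\Lambda^2+\|s^{k+1}\|_\Lambda^2\le C\kappa\delta_kE_k,\qquad V_k\le C\|p^{k+1}\|^2+C\kappa\delta_kE_k. \tag{14}$$

To control $p^{k+1}$, let $\Psi_k=\langle\gamma^k,u^*-u^k\rangle$. Then

$$\begin{aligned}\Psi_k-\Psi_{k+1}={}&\langle\gamma^k,s^{k+1}\rangle+\langle G(z^{k+1})-G(z^k),z^{k+1}-z^*\rangle\\&+\langle\hat\pi^{k+1}-\hat\pi^k,A(x^{k+1}-x^*)\rangle+\langle\pi^{k+1}-\pi^k,y^{k+1}-y^*\rangle.\end{aligned}$$

By (3), the first term is at least $-\mu\|s^k\|_\Lambda^2-(1+\mu)\|s^k\|_\Lambda\|s^{k+1}\|_\Lambda$. The second is at least $-C\delta_kE_{k+1}$.

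Both toll increments are within $C\delta_k$ of $\theta\beta p^{k+1}$, and $A(x^{k+1}-x^*)+y^{k+1}-y^*$ is within $C\delta_k$ of $p^{k+1}$. So the last two terms sum to at least $\theta\beta\|p^{k+1}\|^2-C\delta_kE_{k+1}$. With (14), this gives a constant $C_0>0$ such that

$$V_k\le C_0(\Psi_k-\Psi_{k+1})+C\kappa\delta_k(E_k+E_{k+1})\qquad(k\ge1). \tag{15}$$

By (4), (5) and (12), all partial sums of $(\Psi_k)$ are at most $C\Delta^2$ in absolute value. Fix $N$, and put $\omega_k=\min\{k,2N-k\}$ and $X=\sum_{k=1}^{2N}\omega_kV_k$. Summation by parts gives

$$\sum_{k=1}^{2N}\omega_k(\Psi_k-\Psi_{k+1})=\sum_{k=1}^N\Psi_k-\sum_{k=N+1}^{2N}\Psi_k\le C\Delta^2,$$

$$\sum_{k=1}^{2N}\omega_k^2\delta_k^2=\sum_{k=1}^{2N}(\omega_k^2-\omega_{k-1}^2)(V_k+V_{k+1})\le4X .$$

Multiply (15) by $\omega_k$, sum, and use the Cauchy-Schwarz inequality and (12). We obtain $X\le C\Delta^2+C\kappa\Delta\sqrt X$, so $X\le C\kappa^2\Delta^2$. Since $X\ge N^2V_N/2$, both assertions follow from (7). □

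**Theorem 3.3** *Let $R,S>0$. Suppose there is one origin and $b$ is integral, and put $\Gamma=m(\|b\|_1+\Delta)$. Then*

$$\operatorname{res}(w^k)\le C\sqrt m\,\Delta\exp(-ck/\Gamma^2)\qquad(k\ge1).$$

*Proof* Let $\varepsilon_k=\sqrt{V_k}+\|z^k-z^*\|$. By (3) and Lipschitz continuity,

$$\|(F^*+A^\top\pi^k,\pi^k)-v^k\|_\infty\le C\sqrt m\,\varepsilon_k .$$

Hence $\pi=\pi^k+C\sqrt m\,\varepsilon_k\mathbf 1$ is feasible in (9). Inequality (5) gives $\langle v^k,u^*\rangle\le\Delta\sqrt{V_k}$, and $\|u^*\|_1\le\|b\|_1$. So (10) yields

$$b^\top\pi-b^\top\pi^*\le C\sqrt m(\|b\|_1+\Delta)\varepsilon_k.$$

By Lemma 2.3, $\operatorname{dist}(\pi^k,\Pi^*)\le C\Gamma\varepsilon_k$. By Lemma 2.2, $x^k$ is within $16m^{3/2}\varepsilon_k$ of some $x'\ge0$ with $Kx'=z^*$. Also $\|y^k-y^*\|\le C\varepsilon_k$. Thus $\Delta_k:=\operatorname{dist}_H(w^k,\mathcal W^*)\le C\Gamma\varepsilon_k$.

Apply (5) at the solution nearest to $w^{k-1}$. Since $S>0$,

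$$\Delta_{k-1}^2\ge\Delta_k^2+c\varepsilon_k^2\ge(1+c\Gamma^{-2})\Delta_k^2 .$$

The first inequality also gives $V_k\le C\Delta_{k-1}^2$, and (7) completes the proof. □

**Remark 3.1** Reversing all links shows that origins may be replaced by destinations. Lipschitz continuity was used only at $z^*$ and at the $z^k$ with $k\ge1$, which lie within $C\Delta$ of $z^*$ by (5), with $C$ independent of $L$. Strongly monotone polynomial costs are therefore covered, with $L$ taken on that ball.

## 4 Lower bounds

Throughout this section $R,S>0$. We build networks whose capacity constraints have an exponentially small singular value. With two O/D pairs, the corresponding path flow changes the load of unsaturated links, and the tolls drift slowly. With three pairs it changes almost no link flow, and flows and tolls rotate slowly about the solution.

We begin with three partitions of a set of $3n+9$ points. The points are $1,\dots,8$, the pairs $(l,j)$ with $1\le l\le n$ and $j\in\{1,2,3\}$, and one further point $*$. Read $j$ modulo 3 and put $(n+1,j)=*$. The partition $\mathcal B_j$ consists of the blocks

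$$\{(l+1,j),\ (l,j-1),\ (l,j+1)\},\qquad 1\le l\le n, \tag{16}$$

and three more blocks:

$$\begin{array}{llll}
\mathcal B_1:&\{1,2,(1,1)\},&\{3,4,6\},&\{5,7,8\};\\
\mathcal B_2:&\{1,2,5\},&\{3,4,7\},&\{6,8,(1,2)\};\\
\mathcal B_3:&\{1,2,6\},&\{3,4,8\},&\{5,7,(1,3)\}.
\end{array}\tag{17}$$

Every block has three points. Let $J$ be the block-point incidence matrix of the three partitions together.

**Lemma 4.1** *For all $\rho$, we have $\operatorname{dist}(\rho,\ker J)\le C2^n\|J\rho\|$. There is $\rho^0\perp\ker J$ with $\|\rho^0\|\ge2^n$ and $\|J\rho^0\|=2\sqrt3$.*

*Proof* The differences of unit vectors $\mathbf e_1-\mathbf e_2$ and $\mathbf e_3-\mathbf e_4$ lie in $\ker J$. Let $\rho$ be orthogonal to both, and consider the six blocks in (17) that contain no point $(1,j)$. If their sums vanish, then $\rho_5=\dots=\rho_8=-2\rho_1=-2\rho_3$ and $3\rho_5=0$. This fixed system is thus nonsingular, so $\rho_1,\dots,\rho_8$ are bounded by $C\|J\rho\|$. The other three blocks give the same bound for $\rho_{(1,j)}$.

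By (16), the triple $(\rho_{(l+1,j)})_j$ equals $(I-\mathbf 1\mathbf 1^\top)(\rho_{(l,j)})_j$ plus three entries of $J\rho$. This $3\times3$ matrix has norm 2. Hence $\|\rho\|\le C2^n\|J\rho\|$, and the two vectors above span $\ker J$.

Finally, take $\rho^0_{(l,j)}=(-2)^l$ for $1\le l\le n+1$, and $\rho^0=0$ on $1,\dots,8$. Three block sums equal $-2$ and the others vanish. □

We now define networks $\mathcal N_\nu$ for $\nu\in\{2,3\}$, with O/D pairs $(o_i,o_i')$, $1\le i\le\nu$. For a point $g$, let $\mathcal B_j(g)$ be its block in $\mathcal B_j$. The network $\mathcal N_\nu$ is the union, over all points $g$, of the following paths:

$$\begin{array}{lll}
\mathcal N_2:&o_i\to g\to[g,j]\to[i,j,\mathcal B_{i+j-1}(g)]\to o_i',& i,j\in\{1,2\};\\[2pt]
\mathcal N_3:&o_i\to g\to[j,\mathcal B_j(g)]\to o_i',& i,j\in\{1,2,3\},\ i\ne j.
\end{array}$$

Both networks are layered, and the listed paths are all the paths from $o_i$ to $o_i'$. We call $(i,j)$ the *class* of a path. The *load* of a link is the number of these paths that use it.

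Along every path the loads are $2,2,1,3$ in $\mathcal N_2$ and $2,2,3$ in $\mathcal N_3$. Links of load 2 or 3 are called *tight*, and their capacity is their load. Links of load 1 are called *loose*, and their capacity is 2. Let $A_0$ be $A$ with its loose rows replaced by zero.

**Lemma 4.2** *For large $n$ there are $\sigma\in[c2^{-n},C2^{-n}]$ and unit vectors $\varphi,\psi$, with $\psi$ zero on loose links, such that*

$$A_0\varphi=\sigma\psi,\qquad A^\top\psi=\sigma\varphi,\qquad D\varphi=0 .$$

*Proof* The $2\nu$ paths through a point $g$ can be arranged in a cycle in which neighbors share a link of load 2. A signed path flow vanishes on these links exactly when it alternates between $\rho_g$ and $-\rho_g$ around this cycle. Choose the signs according to the class, and write $x(\rho)$ for the resulting flow. On links of load 3, the entries of $Ax(\rho)$ are, up to sign, those of $J\rho$, each occurring once or twice. In particular, $\ker A_0=\{x(\rho):\rho\in\ker J\}$.

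Write any $x$ as $x(\rho)+x'$, with $x'$ orthogonal to all alternating flows. The links of load 2 give $\|x'\|\le C\|A_0x\|$. Since $\|A_0\|\le3$, the links of load 3 then give $\|J\rho\|\le C\|A_0x\|$. By Lemma 4.1, the least positive singular value $\sigma$ of $A_0$ is at least $c2^{-n}$. The vector $x(\rho^0)$ shows that $\sigma\le C2^{-n}$. Let $\varphi,\psi$ be corresponding singular vectors.

The flows that are constant on each class form an invariant subspace of $A_0^\top A_0$. On it, the links of load 3 give $\|A_0x\|^2\ge3\|x\|^2$. Since $\sigma^2<3$, the vector $\varphi$ is orthogonal to this subspace, and so $D\varphi=0$. □

On $\mathcal N_\nu$ we use the data

$$t_a(f)=f_a+1+\tau\psi_a,\qquad \eta_i(d)=q-d_i, \tag{18}$$

where $0\le\tau\le\frac12$. Thus $\ell=L=1$, and the numbers of links and paths are $O(n)$.

**Theorem 4.1** *Fix $\mu\in(0,1)$, $\theta\in(0,2)$ and $\beta,R,S>0$. There is $\tau\in(0,\frac12]$ such that, for $\nu\in\{2,3\}$, all large $n$ and a suitable integer $q=O(n)$, the following holds on $\mathcal N_\nu$ with data (18). The point $w^0=(\mathbf 1,\mathbf 1,0)$ is within $C\sqrt n$ of a solution, and the iterates (2) satisfy, for all $0\le k\le c4^n$,*

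$$\operatorname{res}(w^k)\ge\begin{cases}c\,4^{-n}/\sqrt n,&\nu=2,\\ c\,2^{-n}/\sqrt n,&\nu=3.\end{cases}$$

*Proof* All paths have the same loads, and all O/D pairs have the same number of paths. Given an integer $T\ge20$, we can therefore choose $q$ so that

$$F(x)=K^\top K(x-\mathbf 1)-T\mathbf 1+\tau\sigma\varphi .$$

We fix first $T$ large, then $\tau$ small, and then take $n$ large. The constants $C$ below do not depend on $\tau$ or $n$. Put $y^*=b-A\mathbf 1$, which is 0 on tight links and 1 on loose links.

*Step 1: the run with $\tau=0$.* Denote this run by $\bar w^k$. Call a point *uniform* if $x=\chi\mathbf 1$ and if $y_a,\pi_a$ depend only on the load of $a$. From a uniform point, substituting $x=\chi\mathbf 1$ reduces the $x$-subproblem to one scalar equation, which has a positive root. By uniqueness, every $\bar w^k$ is uniform.

Write $\pi_j$ for the toll on links of load $j$. The uniform points with

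$$x=\mathbf 1,\quad y=y^*,\quad \pi_1=0,\quad \pi_2,\pi_3\ge0,\quad 2\pi_2+\pi_3=T$$

form a segment $\Sigma$ of solutions. Conditions on loose links are omitted when $\nu=3$.

Let $k_0$ be the first index at which this run has residual at most $\epsilon_0=n^{-2}$. Theorem 3.1 gives $k_0\le Cn^6$. At $\bar w^{k_0}$, all tolls are at least $-\epsilon_0$, and the capacity constraints give $\chi\le1+\epsilon_0$. Loose links then have slack at least $1-2\epsilon_0$, so $|\pi_1|\le\epsilon_0$.

The row sums of $K^\top K$ are $O(n)$, so the path condition gives $2\pi_2+\pi_3\ge T-Cn\epsilon_0$. Some tight link therefore has toll above $\epsilon_0$, and hence slack at most $\epsilon_0$. This forces $\chi\ge1-\epsilon_0$. It follows that $\|y-y^*\|_\infty\le4\epsilon_0$ and $|2\pi_2+\pi_3-T|\le Cn\epsilon_0$. Thus some $\bar w\in\Sigma$ satisfies

$$\|\bar w^{k_0}-\bar w\|\le Cn^{-1/2}. \tag{19}$$

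We show that $\bar w$ is far from the ends of $\Sigma$. If $P$ is the number of paths, there are $P$ links of load 2 and $P/3$ of load 3. Measure $H$-distances in units of $\sqrt{P/(\theta\beta)}$. Then $\Sigma$ has length $T\sqrt{7/12}$, and both endpoints are within $T/\sqrt3+C_1$ of $w^0$, with $C_1$ independent of $T$. By (5) and (19), both are within $T/\sqrt3+C_1+o(1)$ of $\bar w$.

Since $\sqrt{4/7}<4/5$, for large $T$ and $n$ the point $\bar w$ lies in the middle three fifths of $\Sigma$. Its toll on every tight link is then at least $T/10\ge2$.

*Step 2: the run with $\tau>0$ up to time $k_0$.* The two cost maps differ by $\tau\sigma\varphi$. By Lemma 2.1, $\|w^k-\bar w^k\|\le Cn^6\sigma$ for $k\le k_0$. The residual is $Cn$-Lipschitz, so

$$\operatorname{res}(w^k)\ge n^{-2}-Cn^7\sigma\qquad(k<k_0).$$

This proves the assertion for these $k$. We also have $\|w^{k_0}-\bar w\|\le Cn^{-1/2}$.

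Although the cost map has barely changed, the solution has moved by a fixed amount. Indeed, $A^\top\psi=\sigma\varphi$ shows that

$$w^*=\bar w-(0,0,\tau\psi)$$

solves the new problem, and its tolls on tight links are at least 1. For large $n$, $\|w^{k_0}-w^*\|_H\le C\tau$. By (5), for small $\tau$,

$$\|w^k-w^*\|\le C\tau\le\tfrac12\qquad(k\ge k_0). \tag{20}$$

Let $y_0^k$ be the restriction of $y^k$ to tight links, and let $v_x^k$ be the $x$-block of $v^k$. Since $x^*=\mathbf 1$ and the tight tolls are at least 1, (5) also gives

$$\sum_{k>k_0}\big(\|z^k-z^*\|^2+\|p^k\|^2+\|v_x^k\|_1+\|y_0^k\|_1\big)\le C\tau^2. \tag{21}$$

The last two terms, which carry the nonlinearity of the iteration, enter (21) without being squared.

*Step 3: the slow coordinates.* Put $\xi_k=\varphi^\top(x^k-\mathbf 1)$ and $\zeta_k=\psi^\top(\pi^k-\pi^*)$. Then

$$|\xi_{k_0}|+|\zeta_{k_0}-\tau|+\|y_0^{k_0}\|\le Cn^{-1/2}.$$

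The toll update gives

$$\zeta_k=\zeta_{k-1}+\theta\beta\sigma\xi_k+e_k,\qquad |e_k|\le C(\|y_0^k\|+\|y_0^{k-1}\|). \tag{22}$$

Let $N=\lfloor\tau^2\sigma^{-2}\rfloor$, which exceeds $k_0$ for large $n$. By (21) and the Cauchy-Schwarz inequality, for large $n$,

$$\sum_{k_0<k\le N}\big(|e_k|+\|v_x^k\|_1+\sigma\|z^k-z^*\|+\sigma\|p^k\|\big)\le C\tau^2. \tag{23}$$

If $\nu=2$, each path has its own loose link, so $|\xi_k|\le\|z^k-z^*\|$. For small $\tau$, (22) and (23) give

$$\zeta_k\ge\tau/2\qquad(k_0\le k\le N). \tag{24}$$

If $\nu=3$, then $A=A_0$ and $K^\top K\varphi=\sigma^2\varphi$. Put $R'=(1+\mu)R$. Multiplying the $x$-block of (3) by $\varphi^\top$ gives

$$R'\xi_k=R'\xi_{k-1}-\sigma\zeta_{k-1}+e_k',\qquad e_k'=\varphi^\top v_x^k-\sigma^2\xi_k-\beta\sigma\psi^\top p^k. \tag{25}$$

Since $\sigma|\xi_k|\le\|z^k-z^*\|$, (23) bounds $\sum_{k_0<k\le N}|e_k'|$ by $C\tau^2$.

Without the terms $e_k,e_k'$, the recursion (25), (22) preserves the quadratic form

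$$R'\xi^2-\sigma\xi\zeta+\zeta^2/(\theta\beta).$$

Indeed, its old and new values both equal $R'\xi_{k-1}\xi_k+\zeta_{k-1}^2/(\theta\beta)$. For small $\sigma$, the square root of this form is a norm uniformly equivalent to the Euclidean norm. The error terms change it by at most $C\tau^2$ in total. Hence, for small $\tau$,

$$|\xi_k|+|\zeta_k|\ge c\tau\qquad(k_0\le k\le N). \tag{26}$$

*Step 4: the residual.* Let $k_0\le k\le N$ and $\epsilon=\operatorname{res}(w^k)$. We may assume $\epsilon<\frac12$. By (20), all path flows, tight tolls and loose slacks are at least $\frac12$. So the entries of $F(x^k)+A^\top\pi^k$, the tight slacks and the loose tolls are at most $\epsilon$ in absolute value.

Multiply $Ax^k+y^k-b$ by $\psi^\top$, and multiply

$$F(x^k)+A^\top\pi^k=K^\top K(x^k-\mathbf 1)+A^\top(\pi^k-\pi^*)$$

by $\varphi^\top$. The loose rows of $A$ form an identity matrix when $\nu=2$, so in both cases $K^\top K\varphi=(3-\nu+\sigma^2)\varphi$. We obtain

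$$\sigma|\xi_k|\le C\sqrt n\,\epsilon,\qquad |(3-\nu+\sigma^2)\xi_k+\sigma\zeta_k|\le C\sqrt n\,\epsilon .$$

For $\nu=2$ this gives $\sigma^2|\zeta_k|\le C\sqrt n\,\epsilon$. For $\nu=3$ it gives $\sigma(|\xi_k|+|\zeta_k|)\le C\sqrt n\,\epsilon$. The theorem follows from (24), (26) and $c2^{-n}\le\sigma\le C2^{-n}$. □

**Corollary 4.1** *Fix the parameters as in Theorem 4.1. For every small $\epsilon>0$ there are instances with $O(\log(1/\epsilon))$ links on which (2), started at $(\mathbf 1,\mathbf 1,0)$, needs at least*

$$\frac{c}{\epsilon\sqrt{\log(1/\epsilon)}}\quad\text{(two O/D pairs)},\qquad \frac{c}{\epsilon^2\log(1/\epsilon)}\quad\text{(three O/D pairs)}$$

*iterations to reach $\operatorname{res}(w^k)\le\epsilon$. On the same instances, the scheme with $R=0$ needs $O(\epsilon^{-1}\log(1/\epsilon))$ iterations.*

*Proof* Take the largest $n$ for which the bound in Theorem 4.1 exceeds $\epsilon$. For the last assertion, apply Theorem 3.2(2) with $m=O(n)$ and $\Delta=O(\sqrt n)$. □

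On these instances $m$, $\|b\|_1$ and $\Delta$ are $O(\log(1/\epsilon))$. The exponents of $k$ in Theorems 3.1 and 3.2(1) therefore cannot be improved, even at the price of arbitrary polynomial factors in these quantities. The normalizing factor in the stopping test of [1] equals $T+o(1)$ here, so the corollary also holds for that test.

**Remark 4.1** The averaging in [1, Theorem 3.3] cannot be dropped, even for traffic problems. The accuracy of a point $\tilde w$ is measured there by the supremum of $(\tilde w-w)^\top Q(w)$ over $x,y\ge0$ and $\|w-\tilde w\|_H\le1$, where $Q(w)=(F(x)+A^\top\pi,\ \pi,\ b-Ax-y)$.

On $\mathcal N_3$, take $\tilde w=w^N$ and $w=(x^N-\zeta_N\varphi,\ 0,\ \pi^N+\xi_N\psi)$. For small $\tau$, (20) shows that $w$ is admissible and has nonnegative tolls. By (26),

$$(w^N-w)^\top Q(w)\ge\sigma(\xi_N^2+\zeta_N^2)+\sigma^2\zeta_N(\xi_N-\zeta_N)\ge cN^{-1/2}.$$

On the same instance, the ergodic bound of [1] is $O(N^{-1}\log N)$.

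## 5 Conclusions

For capacitated traffic equilibria on acyclic networks with strongly monotone Lipschitz data, the worst-case rate of the exact generalized PRSM with LQP regularization depends on the number of origins. One origin with integer capacities gives a linear rate with a constant polynomial in the number of links, the total capacity and the initial distance. Two origins give the sharp exponent $k^{-1}$, and three give the sharp exponent $k^{-1/2}$. Removing the regularization of the path flows restores $k^{-1}$ for any number of origins.

Zero subproblem errors are admissible in [1], so the lower bounds also limit any guarantee for the inexact method. The upper bounds are proved only for exact subproblems. Parameters that depend on $\epsilon$ or vary with $k$, and restarted schemes, are not covered.

## References

1. Sun, M, Liu, J: An inexact generalized PRSM with LQP regularization for structured variational inequalities and its applications to traffic equilibrium problems. J. Inequal. Appl. **2016**, 150 (2016)
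2. Auslender, A, Teboulle, M, Ben-Tiba, S: A logarithmic-quadratic proximal method for variational inequalities. Comput. Optim. Appl. **12**, 31-40 (1999)
3. Li, M, Yuan, XM: A strictly contractive Peaceman-Rachford splitting method with logarithmic-quadratic proximal regularization for convex programming. Math. Oper. Res. **40**, 842-858 (2015)
4. He, BS, Yuan, XM: On non-ergodic convergence rate of Douglas-Rachford alternating direction method of multipliers. Numer. Math. **130**, 567-577 (2015)
5. Davis, D, Yin, W: Convergence rate analysis of several splitting schemes. arXiv:1406.4834
6. Gu, G, Yang, J: Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. SIAM J. Optim. **30**, 1905-1921 (2020)
7. Golowich, N, Pattathil, S, Daskalakis, C, Ozdaglar, A: Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. In: Proc. COLT (2020)
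8. Chen, K, Sun, D, Yuan, Y, Zhang, G, Zhao, X: ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610 (2026)
9. Davis, D, Yin, W: Faster convergence rates of relaxed Peaceman-Rachford and ADMM under regularity assumptions. Math. Oper. Res. **42**, 783-805 (2017)
10. Bertsekas, DP, Gafni, EM: Projection methods for variational inequalities with application to the traffic assignment problem. Math. Program. Stud. **17**, 139-159 (1982)
11. Han, D, Sun, D, Zhang, L: Linear rate convergence of the alternating direction method of multipliers for convex composite programming. Math. Oper. Res. **43**, 622-637 (2018)
12. Hinder, O: Worst-case analysis of restarted primal-dual hybrid gradient on totally unimodular linear programs. Oper. Res. Lett. **57** (2024)
13. Itai, A: Two-commodity flow. J. ACM **25**, 596-611 (1978)
14. De Loera, JA, Onn, S: All linear and integer programs are slim 3-way transportation programs. SIAM J. Optim. **17**, 806-821 (2006)
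15. Schrijver, A: Combinatorial Optimization: Polyhedra and Efficiency. Springer, Berlin (2003)
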